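# ALARM RATES OF TIME VARYING EXTREME QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In environmental monitoring, an estimated extreme quantile serves as an alarm level. In the time varying Hall model of Durrieu, Grama, Pham and Tricot, the tail index $\gamma_t$ is Hölder continuous, but the tail constant $c_t$ is only bounded. The quantile at a given time then cannot be estimated consistently. We ask whether the estimated curve is still exceeded at the nominal rate $p$ on average over time, where $p$ may be far below the inverse sample size $1/n$. For the kernel estimator, the answer depends on the shape of the kernel. The rate is asymptotically correct for all $c_t$ if and only if the kernel is a one-sided exponential. A symmetric kernel is conservative if and only if it is positive definite, and we compute the worst inflation for the usual kernels. We also construct a real time procedure whose relative error in the alarm rate is $n^{-\rho/(2\rho+1)}\log n$, where $\rho$ is the second order parameter, provided that the Hölder exponent exceeds $\rho/(2\rho+1)$. This rate is optimal even for identically distributed data. For rougher indices, we determine the optimal rate up to one factor $\log n$.

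## 1. INTRODUCTION

A monitoring system raises an alarm when a measurement exceeds a level that it should rarely reach. Durrieu et al. (2013) estimate such levels for the valve closing speeds of oysters, which indicate water quality. They fit a Pareto tail to kernel weighted observations and extrapolate it to an extreme quantile. The operator of such a system needs to know how often the resulting curve is crossed under normal conditions.

Their time varying Hall model has tails of the form $c_tx^{-1/\gamma_t}$, and it places no continuity assumption on $c_t$. This suits an animal that alternates between rest and bursts of activity. Their convergence theorems concern the excess distribution, from which $c_t$ cancels. It does not cancel from the quantiles, so the exceedance probability at a given time may be wrong by a constant factor. The question studied here is whether these errors compensate over time.

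Existing theory for conditional extreme quantiles assumes that the scale of the tail varies continuously or smoothly (Daouia et al. (2011); Einmahl et al. (2016); Li and Peng (2026)). Einmahl and He (2023) allow much more heterogeneity, but their target is a quantile of the average distribution of the sample. Pasche et al. (2025) extrapolate conformal prediction to extreme levels from an identically distributed calibration sample. Adaptive conformal inference (Gibbs and Candès (2021)) applies to arbitrary sequences, and keeps the observed frequency of exceedances within $O(1/n)$ of $p$. When $p=O(1/n)$, however, a level that is never exceeded meets this guarantee. We know of no earlier control of the relative error at such levels, in real time, with an arbitrary bounded $c_t$.

The question leads to the time average of $c/(K*c)$, where $K$ is the kernel. For symmetric $K$, this is a continuous form of the diversity of order zero of Leinster and Cobbold (2012). Our criterion in that case is an analogue of the maximum diversity theorem of Leinster and Meckes (2016). Explicit constants are obtained from positive definite minorants, a method used for packing and energy problems (Cohn and Elkies (2003); Sütő (2011)). For a trailing uniform window, the average is a Shapiro–Diananda cyclic sum. Its best lower constant is $\log2$ (Sadov (2016); Sheremet (2026)), and Sheremet also computes its quadratic expansion. Exponential weights have long been used for quantile forecasts (Boudoukh et al. (1998)); their characterization below appears to be new.

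Section 2 introduces the model and the alarm ratio. Section 3 determines the possible limits of this ratio for the kernel estimator. Section 4 gives the real time procedure and the lower bound. Section 5 contains concluding remarks, and the proofs are collected in the supplementary materials.

## 2. MODEL AND ESTIMATOR

We observe independent positive random variables $X_1,\dots,X_n$ at times $t_i=i/n$, with continuous survival functions $S_i$. The time varying Hall model $\mathcal H$ requires that, for all $i,j$ and all $x\ge x_1$,

$$S_i(x)=c_ix^{-1/\gamma_i}(1+r_i(x)),\qquad |r_i(x)|\le Ax^{-\rho/\gamma_i},\tag{2.1}$$

$$c_{\min}\le c_i\le c_{\max},\qquad \gamma_{\min}\le\gamma_i\le\gamma_{\max},\qquad|\gamma_i-\gamma_j|\le L|t_i-t_j|^\beta .\tag{2.2}$$

This is the integrated form of conditions (3.7) and (3.8) of Durrieu et al. (2013). All constants are fixed and positive, with $\beta\le1$, $\gamma_{\min}<\gamma_{\max}$ and $R=c_{\max}/c_{\min}>1$. We take $x_1\ge1$ so large that $c_{\max}x_1^{-1/\gamma_{\max}}\le1/2$. Then every sequence $(c_i)$ in $[c_{\min},c_{\max}]$ occurs with $r_i=0$. Changing a single $c_i$ can multiply the extreme quantiles at $t_i$ by $R^{\gamma_i}$, while moving the law of the sample by at most $1/2$ in total variation. Uniformly consistent pointwise estimation is therefore impossible.

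A *kernel* is a probability density $K$ of bounded variation such that $K(x)=O(e^{-a_0|x|})$ for some $a_0>0$. It is *causal* if $K(x)=0$ for $x\le0$. For a bandwidth $h$, put $x_{ij}=(t_i-t_j)/h$ and $w_{ij}=K(x_{ij})/\sum_kK(x_{ik})$. Define

$$\widehat S_i(\tau)=\sum_jw_{ij}1_{\{X_j>\tau\}},\qquad \widehat\theta_i(\tau)=\frac1{\widehat S_i(\tau)}\sum_jw_{ij}\log_+\frac{X_j}\tau .$$

Given a threshold $\tau_i$, the estimator of Durrieu et al. (2013) for the quantile of order $1-p$ is

$$\widehat q_i=\tau_i\big(\widehat S_i(\tau_i)/p\big)^{\widehat\theta_i(\tau_i)}.\tag{2.3}$$

Fix a compact interval $I\subset(0,1)$ of positive length, and let $I_n=\{i:t_i\in I\}$. The *alarm ratio* of a sequence of levels $q=(q_i)$ is

$$\mathcal A_n(q)=\frac1{p\,|I_n|}\sum_{i\in I_n}S_i(q_i).$$

It is the expected number of alarms in an independent replicate of the record, divided by the nominal number. We call $q$ a *real time* sequence if $q_i$ depends only on $X_1,\dots,X_{i-1}$. In that case $S_i(q_i)$ is the conditional probability of an alarm in the record itself.

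## 3. ASYMPTOTIC PROPERTIES

**3.1. Main results.** Let $\alpha=\alpha_n$ be the intended proportion of observations above the threshold, and fix $C_0\ge2$. We use the following condition.

**C1.** The sequences $h$, $\alpha$ and $(nh\alpha)^{-1}$ are bounded by a negative power of $n$, and $n^{-\kappa}\le p\le\alpha/C_0$ for some $\kappa>0$.

A threshold $\tau_i$, which may depend on the data, is *admissible* if $\alpha/C_0\le\widehat S_i(\tau_i)\le C_0\alpha$. For large $n$, the weighted empirical quantile $\inf\{\tau:\widehat S_i(\tau)\le\alpha\}$ is almost surely admissible. Put

$$\varepsilon_n=h^\beta+\alpha^\rho+\sqrt{\frac{\log n}{nh\alpha}} .$$

The oracle choice of Durrieu et al. (2013) corresponds to

$$h=\Big(\frac{\log n}n\Big)^{\frac1{1+\beta(2+1/\rho)}},\qquad\alpha=h^{\beta/\rho},\qquad\varepsilon_n=3\Big(\frac{\log n}n\Big)^{\frac1{2+1/\beta+1/\rho}}.\tag{3.1}$$

Let $\mathcal C_R$ be the set of measurable periodic functions $c:\mathbb R\to[1,R]$, of any period. Writing $\langle f\rangle$ for the mean of $f$ over a period, define

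$$\Phi_K(c)=\Big\langle\frac c{K*c}\Big\rangle,\qquad\underline M_R(K)=\inf_{\mathcal C_R}\Phi_K,\qquad\overline M_R(K)=\sup_{\mathcal C_R}\Phi_K,$$

and $\overline M_\infty=\sup_R\overline M_R$. Constant functions show that $\underline M_R\le1\le\overline M_R$.

**Theorem 3.1.** *Assume C1 and put $\bar c_i=\sum_jw_{ij}c_j$. There is a constant $C$ such that, for large $n$ and every model in $\mathcal H$, the following bounds hold with probability at least $1-1/n$, for all admissible thresholds:*

$$\max_{i\in I_n}\Big|\frac{S_i(\widehat q_i)}p-\frac{c_i}{\bar c_i}\Big|\le C\varepsilon_n\log n,\tag{3.2}$$

$$\underline M_R(K)-C\varepsilon_n\log n\le\mathcal A_n(\widehat q)\le\overline M_R(K)+C\varepsilon_n\log n.\tag{3.3}$$

*Conversely, for each $c\in\mathcal C_R$, there is a sequence of models in $\mathcal H$, with constant index and $r_i=0$, under which $\mathcal A_n(\widehat q)\to\Phi_K(c)$ in probability.*

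*Proof.* See Section 6.2. □

Thus $\underline M_R$ and $\overline M_R$ are the exact extreme limits of the alarm ratio. They do not depend on the bandwidth, the threshold or $p$. The next theorem says when both equal one.

**Theorem 3.2.** *Let $R>1$. Then $\underline M_R(K)=\overline M_R(K)=1$ if and only if, for some $\lambda>0$, either $K(x)$ or $K(-x)$ equals $\lambda e^{-\lambda x}1_{\{x>0\}}$ almost everywhere.*

*Proof.* See Section 6.3. □

With the causal exponential kernel we therefore have $\mathcal A_n(\widehat q)=1+O_{\mathbb P}(\varepsilon_n\log n)$, whatever the sequence $(c_i)$. This also describes the observed alarms. Take empirical quantiles as thresholds and $p=\nu/n$. The conditional alarm probabilities are then uniformly small, and their sum over $I_n$ tends to $\nu|I|$ in probability. These two properties imply that the number of alarms is asymptotically Poisson with the nominal mean $\nu|I|$ (Freedman (1974)).

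**3.2. Symmetric kernels.** Let $\widehat K(\omega)=\int e^{-\mathrm i\omega x}K(x)\,dx$. We call $K$ *conservative* if $\overline M_R(K)=1$.

**Theorem 3.3.** *Let $K$ be symmetric and $R>1$. Then $\underline M_R(K)<1$. Moreover, $K$ is conservative if and only if $\widehat K\ge0$.*

*Proof.* See Section 6.4. □

**Proposition 3.4.** *Let $K=k/\int k$ be a symmetric kernel supported in $[-1,1]$, with $k$ continuous at $0$ and $k(0)=1$.*

*(a) If $k(x)\ge1-|x|$, then $\overline M_\infty(K)=\int k$.*

*(b) If $k(x)=(1-x^2)_+^2$, then, with $s=(6+\sqrt6)/10$,*

$$\overline M_\infty(K)=\frac{16}{15\sqrt s\,\big(1+2(1-s)^2\big)} .$$

*Proof.* See Section 6.5. □

The largest alarm ratios of the usual kernels are as follows.

| Kernel | $\overline M_\infty$ |
|---|---|
| Gaussian, Laplace, triangular | $1$ |
| Biweight | $1.107\ldots$ |
| Epanechnikov | $4/3$ |
| Standard Gaussian truncated to $[-1,1]$ | $1.711\ldots$ |
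| Uniform | $2$ |

**3.3. Causal kernels.** A real time system cannot use a symmetric kernel, and without symmetry the inflation can be unbounded.

**Theorem 3.5.** *Let $K$ be causal and nonincreasing on $(0,\infty)$.*

*(a) If $K$ is log-concave, put $\lambda=-\lim_{x\to\infty}x^{-1}\log K(x)\in(0,\infty]$. Then $\overline M_\infty(K)=\lambda/K(0+)$. This exceeds $1$ unless $K$ is exponential.*

*(b) If $K$ is positive and log-convex on $(0,\infty)$, then $K$ is conservative for every $R$.*

*(c) For the trailing window $K=1_{(0,1]}$, we have $\overline M_R(K)\sim\log R$ as $R\to\infty$.*

*Proof.* See Section 6.6. □

The Gaussian kernel, which Durrieu et al. (2013) use in their simulations, is conservative by Theorem 3.3. Its restriction to past observations has $\overline M_\infty=\infty$ by Theorem 3.5(a).

## 4. AUTOMATIC CORRECTION OF THE ALARM LEVEL

**4.1. Feedback procedure.** The error $\varepsilon_n$ in (3.3) is that of estimating $\gamma_t$ locally. We now show that the alarm ratio can be controlled much more accurately. As in Gibbs and Candès (2021), we adjust the level by a recursion whose increments telescope. Alarms are too rare to drive this recursion, so we replace them by an extrapolation from exceedances of lower levels.

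**C2.** For some constants $\kappa\ge\kappa'>1/(2\rho+1)$, we have $n^{-\kappa}\le p\le n^{-\kappa'}$.

Define

$$\alpha_*=n^{-\frac1{2\rho+1}},\qquad\delta_n=n^{-\frac\rho{2\rho+1}},\qquad v=\log\frac1{\alpha_*},\qquad d=1+\Big\lfloor\frac\rho{\beta(2\rho+1)}\Big\rfloor .$$

Let $B_0,\dots,B_d$ be the Lagrange basis polynomials for the nodes $0,\dots,d$. Let $\widetilde\gamma_i=\widehat\theta_i(\tau_i)$ be computed with the kernel $e^{-x}1_{\{x>0\}}$, the choice (3.1), and the weighted empirical quantile as threshold.

**Step 1.** Let $i$ be the first index of $I_n$ and set $m_i=1$.

**Step 2.** Put $V_i=\log(m_i/p)$ and announce the level $\widetilde q_i=\exp(\widetilde\gamma_iV_i)$.

**Step 3.** Observe $X_i$ and compute

$$\xi_i=\sum_{k=0}^dB_k(V_i-v)\,e^{v+k}\,1_{\{\log X_i>\widetilde\gamma_i(v+k)\}},$$

$$\log m_{i+1}=\log m_i+\frac1{n\delta_n}\Big(\frac{\xi_i}{m_i}-1\Big).\tag{4.1}$$

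Increase $i$ by one and return to Step 2.

To first order, (4.1) makes $m_i$ an exponentially weighted average of the past values of $\xi$, as Theorem 3.2 suggests.

**4.2. Rates of convergence.** A correct average could be obtained by switching the monitor off for most of the period and lowering the level for the rest. To exclude this, we consider, for $\Lambda>1$, the event

$$\mathcal G_\Lambda(q)=\{p/\Lambda\le S_i(q_i)\le\Lambda p\ \text{ for all }i\in I_n\}.$$

**Theorem 4.1.** *Assume C2. There are constants $C$ and $\Lambda$ with the following property. For large $n$, every model in $\mathcal H$ and every $x\ge C$, with probability at least $1-Cx^{-2}-2/n$, the event $\mathcal G_\Lambda(\widetilde q)$ occurs and*

$$\max_J\frac1{|I_n|}\Big|\sum_{i\in J}\Big(\frac{S_i(\widetilde q_i)}p-1\Big)\Big|\le x\,\delta_n(\log n)^d,$$

*where $J$ runs over all sets of consecutive indices in $I_n$. In particular, $\mathcal A_n(\widetilde q)=1+O_{\mathbb P}(\delta_n(\log n)^d)$.*

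*Proof.* See Section 6.7. □

**Theorem 4.2.** *Assume C2. Let $\Lambda>1$ and let $j$ be an integer with $1\le j\le\max(1,d-1)$. There is $b>0$ such that, for large $n$ and every real time sequence $q$, some model in $\mathcal H$ satisfies*

$$\mathbb P\Big(\mathcal G_\Lambda(q)\cap\big\{|\mathcal A_n(q)-1|\le b\,\delta_n(\log n)^j\big\}\Big)\le\frac23 .$$

*For $j=1$, the observations in this model can be taken identically distributed.*

*Proof.* See Section 6.8. □

If $\beta>\rho/(2\rho+1)$, and in particular if $\beta\ge1/2$, then $d=1$. The optimal rate is then exactly $n^{-\rho/(2\rho+1)}\log n$, the same as for identically distributed data. For smaller $\beta$, the power of $n$ is unchanged, the necessary power of $\log n$ grows like $1/\beta$, and our two bounds differ by one factor $\log n$.

## 5. CONCLUDING REMARKS

*The model:* if $c_t$ is a fixed continuous function, then $c_i/\bar c_i\to1$ and every kernel gives the nominal rate. The kernels differ when $c_t$ varies on the scale of the bandwidth.

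*Dependence:* the proofs of (3.2), (3.3) and Theorem 4.1 use only martingale inequalities. They remain valid when $S_i$ is the conditional survival function given the past, with $\gamma_i$ deterministic and with $c_i$ and $r_i$ depending arbitrarily on earlier observations, subject to (2.1) and (2.2).

*Limitations:* the feedback procedure uses $\beta$ and $\rho$, and the exact logarithmic factor for $\beta\le\rho/(2\rho+1)$ remains open. Theorem 3.1 covers the threshold selected by the testing procedure of Durrieu et al. (2013) only when that threshold is admissible. We have not studied finite sample performance.

## 6. SUPPLEMENTARY MATERIALS

**6.1. Auxiliary results.** Throughout, $n$ is large, $\ell=\log n$ and $N=nh$. Constants denoted by $C$, and those implicit in $O(\cdot)$, do not depend on $n$ or on the model in $\mathcal H$. We write $\mathbb E_{j-1}$ for expectation given $X_1,\dots,X_{j-1}$.

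We use Bernstein's inequality in the following form. Suppose that $(Y_j)$ is adapted and that $\mathbb E_{j-1}|Y_j|^k\le k!\,\sigma_j^2b^{k-2}/2$ for $k\ge2$, with $\sigma_j$ and $b$ deterministic. Then

$$\mathbb P\Big(\Big|\sum_j(Y_j-\mathbb E_{j-1}Y_j)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_j\sigma_j^2+2bx}\Big).\tag{6.1}$$

**Lemma 6.1.** *Let $h$ and $\alpha$ satisfy C1. With probability at least $1-1/n$, for all $i\in I_n$ and all admissible $\tau$,*

$$|\widehat\theta_i(\tau)-\gamma_i|\le C\varepsilon_n,\qquad|\tau^{1/\gamma_i}\widehat S_i(\tau)-\bar c_i|\le C\varepsilon_n\ell .$$

*Proof.* By bounded variation and exponential decay, $\sum_kK(x_{ik})=N+O(1)$ uniformly in $i\in I_n$. Hence $w_{ij}\le CN^{-1}e^{-a_0|x_{ij}|}$.

Fix $i$ and a large constant $C_1$. Consider first a deterministic $\tau$ such that $u=\tau^{-1/\gamma_i}\in[\alpha/C_1,C_1\alpha]$. Then $\tau\ge x_1$ and $\log\tau\le C\ell$. By (2.2),

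$$\tau^{-1/\gamma_j}=ue^{\Delta_j},\qquad|\Delta_j|\le Ch^\beta\ell\,(1+|x_{ij}|).$$

Since $h^\beta\ell\to0$, we obtain

$$\sum_jw_{ij}(1+|x_{ij}|)\,e^{(1+\rho)|\Delta_j|}\le C.\tag{6.2}$$

It follows that

$$\mu(\tau):=\sum_jw_{ij}c_j\tau^{-1/\gamma_j}=u\big(\bar c_i+O(h^\beta\ell)\big).\tag{6.3}$$

For $k\ge1$, condition (2.1) gives

$$\mathbb E_{j-1}\log_+^k\frac{X_j}\tau=\int_0^\infty ky^{k-1}S_j(\tau e^y)\,dy=k!\,\gamma_j^kc_j\tau^{-1/\gamma_j}(1+\vartheta_{jk}),$$

with $|\vartheta_{jk}|\le A\tau^{-\rho/\gamma_j}$. Put $\widehat H_i(\tau)=\sum_jw_{ij}\log_+(X_j/\tau)$. By (6.2), the conditional means of the terms of $\widehat S_i(\tau)$ add up to $\mu(\tau)+O(\alpha^{1+\rho})$. Those of $\widehat H_i(\tau)$ add up to $\gamma_i\mu(\tau)+O(\alpha h^\beta+\alpha^{1+\rho})$. For both sums, (6.1) applies with $\sum\sigma_j^2\le C\alpha/N$ and $b=C/N$. Thus, with probability at least $1-n^{-3}$,

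$$\widehat S_i(\tau)=\mu(\tau)+O(\alpha\varepsilon_n),\qquad\widehat H_i(\tau)=\gamma_i\mu(\tau)+O(\alpha\varepsilon_n).\tag{6.4}$$

Take a union bound over $i\in I_n$ and over $n$ equally spaced values of $u$, including the endpoints. Between neighbouring values, $\mu$ changes by a factor $1+O(1/n)$, while $\widehat S_i$ and $\widehat H_i$ are monotone. So (6.4) holds on the whole range of $u$, with probability at least $1-1/n$.

If $C_1$ is large enough, (6.3) and (6.4) show that $\widehat S_i<\alpha/C_0$ at one endpoint and $\widehat S_i>C_0\alpha$ at the other. The range therefore contains every admissible threshold. Both assertions now follow from (6.3) and (6.4). □

**Lemma 6.2.** *Put $T_n=|I_n|^{-1}\sum_{i\in I_n}c_i/\bar c_i$. Under C1,*

$$\underline M_R-C(h+N^{-1})\le T_n\le\overline M_R+C(h+N^{-1}).$$

*For each $c\in\mathcal C_R$, the constants $c_j\in[c_{\min},c_{\max}]$ can be chosen so that $T_n\to\Phi_K(c)$.*

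*Proof.* By homogeneity we may assume that $c_{\min}=1$. Let $Q_j=((j-1)/N,j/N]$. For $x\in Q_i$, bounded variation gives

$$\sum_{j\in\mathbb Z}\int_{Q_j}|K(x-y)-K((i-j)/N)|\,dy\le C/N.\tag{6.5}$$

Let $\tilde c$ equal $c_j$ on $Q_j$ for $j\in I_n$, and extend it with period $|I_n|/N$. Let $s_i$ be the distance from $i$ to $\mathbb Z\setminus I_n$. By (6.5),

$$|K*\tilde c(x)-\bar c_i|\le C/N+Ce^{-a_0s_i/N},\qquad x\in Q_i,\ i\in I_n.$$

Averaging over $i$ gives $T_n=\Phi_K(\tilde c)+O(N^{-1}+h)$. This proves the bounds.

Given $c\in\mathcal C_R$, choose $c_j=N\int_{Q_j}c$. By (6.5), $\bar c_i=K*c(x)+o(1)$ uniformly in $x\in Q_i$ and $i\in I_n$. Moreover,

$$|c_i-c(x)|\le N\int_{|y|\le1/N}|c(x+y)-c(x)|\,dy,\qquad x\in Q_i.$$

The right side is periodic in $x$, and its mean tends to zero by continuity of translations in $L^1$. Hence $T_n$ differs by $o(1)$ from the mean of $c/(K*c)$ over an interval of length $|I_n|/N\to\infty$. □

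**6.2. Proof of Theorem 3.1.** We have $0\le\log(\widehat S_i(\tau_i)/p)\le\kappa\ell$. On the event of Lemma 6.1, therefore,

$$\widehat q_i^{\,-1/\gamma_i}=\tau_i^{-1/\gamma_i}\Big(\frac p{\widehat S_i(\tau_i)}\Big)^{\widehat\theta_i(\tau_i)/\gamma_i}=\frac p{\bar c_i}\big(1+O(\varepsilon_n\ell)\big).$$

In particular $r_i(\widehat q_i)=O(p^\rho)=O(\varepsilon_n)$, and (3.2) follows from (2.1). The other assertions follow from Lemma 6.2, because $h+N^{-1}\le C\varepsilon_n$. □

**6.3. Proof of Theorem 3.2.** Let $K(x)=\lambda e^{-\lambda x}1_{\{x>0\}}$ and $m=K*c$. Then $m$ is periodic and Lipschitz, $m\ge1$, and $m'=\lambda(c-m)$ almost everywhere. Hence $c/m=1+\lambda^{-1}(\log m)'$, which has mean one. The reflected kernel is treated by reversing time.

For the converse, let $f$ be a real periodic trigonometric polynomial and put $u=K*f$. For small $\epsilon$, the function $c_\epsilon=\sqrt R\,(1+\epsilon f)$ belongs to $\mathcal C_R$. Since $\langle f-u\rangle=0$,

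$$\Phi_K(c_\epsilon)=1+\epsilon\Big\langle\frac{f-u}{1+\epsilon u}\Big\rangle=1-\epsilon^2\langle(f-u)u\rangle+\epsilon^3\langle(f-u)u^2\rangle+O(\epsilon^4).\tag{6.6}$$

Suppose that $\Phi_K=1$ on $\mathcal C_R$. Then the cubic form $\langle(f-u)u^2\rangle$ vanishes on the real trigonometric polynomials with rational frequencies. By polarization, its symmetric trilinear form vanishes, also for complex arguments. Evaluating this form at three exponentials $e^{\mathrm i\omega_kx}$ gives

$$(1-z_1)z_2z_3+z_1(1-z_2)z_3+z_1z_2(1-z_3)=0,\qquad z_k=\widehat K(\omega_k),\tag{6.7}$$

whenever $\omega_1+\omega_2+\omega_3=0$. By continuity, (6.7) extends from rational to real frequencies.

If $\widehat K(\omega)=0$, then (6.7) at $(-\omega/2,-\omega/2,\omega)$ gives $\widehat K(-\omega/2)=0$. Iterating contradicts $\widehat K(0)=1$. So $\psi=1/\widehat K-1$ is well defined and continuous, with $\psi(0)=0$.

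Dividing (6.7) by $z_1z_2z_3$ gives $\psi(\omega_1)+\psi(\omega_2)+\psi(\omega_3)=0$. Thus $\psi$ is odd and additive, hence linear. As $\psi(-\omega)=\overline{\psi(\omega)}$, we have $\psi(\omega)=\mathrm ia\omega$ with $a$ real. The Riemann–Lebesgue lemma excludes $a=0$. Therefore $\widehat K(\omega)=(1+\mathrm ia\omega)^{-1}$, which is the transform of a one-sided exponential density. □

**6.4. Proof of Theorem 3.3.** With $f(x)=\cos\omega x$ and $\omega\ne0$, expansion (6.6) becomes

$$\Phi_K(c_\epsilon)=1-\tfrac12\epsilon^2\widehat K(\omega)\big(1-\widehat K(\omega)\big)+O(\epsilon^3).$$

For small $\omega\neq0$ we have $0<\widehat K(\omega)<1$, so $\underline M_R<1$. If $\widehat K(\omega)<0$ for some $\omega$, then $\overline M_R>1$.

We prove the remaining implication in a more general form. If $g\le K$ is even and integrable, with $\widehat g\ge0$ and $\int g>0$, then

$$\overline M_\infty(K)\le\Big(\int g\Big)^{-1}.\tag{6.8}$$

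Let $m=K*c$ and $\varphi=c/m$. The arithmetic–geometric mean inequality gives

$$\langle\varphi\,(K*\varphi)\rangle\le\frac12\int K(y)\Big\langle c(\cdot)\,c(\cdot-y)\Big(\frac1{m(\cdot)^2}+\frac1{m(\cdot-y)^2}\Big)\Big\rangle dy=\langle\varphi\rangle .$$

In the last step, a translation and the symmetry of $K$ show that the two terms are equal. On the other hand, $\varphi\ge0$ and Parseval's identity give

$$\langle\varphi\,(K*\varphi)\rangle\ge\langle\varphi\,(g*\varphi)\rangle\ge\widehat g(0)\langle\varphi\rangle^2 .$$

This proves (6.8). When $\widehat K\ge0$, take $g=K$. □

**6.5. Proof of Proposition 3.4.** For $a>0$, let $K_a(x)=\sum_{l\in\mathbb Z}K(x+la)$, and suppose that $K_a$ is continuous at $0$. Let $c=R$ on $(-\eta,\eta)+a\mathbb Z$ and $c=1$ elsewhere. For $|x|<\eta$,

$$K*c(x)\le1+2\eta R\sup_{|y|\le2\eta}K_a(y).$$

Integrating $c/(K*c)$ over $(-\eta,\eta)$, and letting first $R\to\infty$ and then $\eta\to0$, we get

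$$\overline M_\infty(K)\ge\frac1{aK_a(0)}.\tag{6.9}$$

For (a), use (6.9) with $a\downarrow1$, and (6.8) with $g=(1-|x|)_+/\int k$.

For (b), put $a=\sqrt s$, $k_1=(1-s)^2$ and $b=1-4k_1$. Note that $10s^2-12s+3=0$ and $s<b<1$. Since $\int k=16/15$ and $\sum_lk(la)=1+2k_1$, inequality (6.9) gives the lower bound. For the upper bound, define

$$G(y)=\Big(\frac{\sin\pi y}{\pi y(1-y^2)}\Big)^2(1-by^2).$$

By (6.8) with $g(x)=\frac{15}{16}G(x/a)$, it suffices to prove that $\widehat G\ge0$, $\widehat G(0)=1+2k_1$ and $G(y)\le k(ay)$.

Partial fractions give

$$G(y)=\frac{\sin^2\pi y}{\pi^2}\Big(\frac1{y^2}+\frac{k_1}{(y-1)^2}+\frac{k_1}{(y+1)^2}+\frac{1+2k_1}{1-y^2}\Big).$$

The transforms of $\sin^2(\pi y)/(\pi^2y^2)$ and $\sin^2(\pi y)/(\pi^2(1-y^2))$ vanish for $|\omega|>2\pi$. For $|\omega|\le2\pi$, they equal $1-|\omega|/(2\pi)$ and $\sin|\omega|/(2\pi)$. With $\phi=2\pi-|\omega|\ge0$, it follows that

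$$2\pi\widehat G(\omega)=b(\phi-\sin\phi)+2k_1\big\{\phi(2+\cos\phi)-3\sin\phi\big\}.$$

The expression in braces is nonnegative, because $\phi-3\sin\phi/(2+\cos\phi)$ vanishes at zero and has derivative $(1-\cos\phi)^2/(2+\cos\phi)^2$. Hence $\widehat G\ge0$. Taking $\phi=2\pi$ gives $\widehat G(0)=1+2k_1$.

Put $z=y^2$. If $z\ge1/b$, then $G(y)\le0\le k(ay)$. For $0\le z<1/b$, Euler's product gives

$$D(z):=\log\frac{k(ay)}{G(y)}=2\log(1-sz)-\log(1-bz)-2\sum_{l\ge2}\log\Big(1-\frac z{l^2}\Big)=\sum_{j\ge1}\frac{d_jz^j}j,$$

where $d_j=b^j+2\sum_{l\ge2}l^{-2j}-2s^j$. The sequence $d_j/s^j$ is convex in $j$, so it changes sign at most twice. By Descartes' rule for power series, $D$ has at most two zeros in $(0,1/b)$, counted with multiplicity.

Since $\prod_{l\ge2}(1-l^{-2})=1/2$, we have $D(1)=0$. The quadratic equation for $s$ gives

$$D'(1)=-\frac{2s}{1-s}+\frac b{1-b}+\frac32=0.$$

Thus $z=1$ is the only zero, and it is exactly double. As $d_1=b+\pi^2/3-2-2s>0$, we conclude that $D\ge0$. □

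**6.6. Proof of Theorem 3.5.** Write $m=K*c$ and $K_0=K(0+)$.

(a) If $\lambda<\infty$, then $K$ is Lipschitz on $(0,\infty)$ with $K'\ge-\lambda K$. Hence

$$m'=K_0c+K'*c\ge K_0c-\lambda m .$$

Dividing by $m$ and averaging gives $\Phi_K(c)\le\lambda/K_0$. Also $K(x)\ge K_0e^{-\lambda x}$ for $x>0$. Integrating shows that $\lambda/K_0\ge1$, with equality only for the exponential kernel.

For the lower bound, let $a>1$, and take $c=R$ on $[0,1]+a\mathbb Z$ and $c=1$ elsewhere. Put $\sigma_a=\sum_{j\ge1}K(ja-1)$. On $[0,1]$ we have $m(x)\le1+R(K_0x+\sigma_a)$, so

$$\Phi_K(c)\ge\frac1{aK_0}\log\Big(1+\frac{K_0}{\sigma_a+1/R}\Big).$$

For $0<\lambda'<\lambda$, we have $\sigma_a=O(e^{-\lambda'a})$. Let $R\to\infty$, then $a\to\infty$, then $\lambda'\uparrow\lambda$.

(b) Fix $\eta>0$, and let $k_j$, $j\ge0$, be proportional to $K((j+1)\eta)$, with sum one. Kaluza (1928) proved that a positive log-convex sequence satisfies

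$$\Big(\sum_{j\ge0}k_jz^j\Big)^{-1}=b_0-\sum_{j\ge1}b_jz^j\qquad\text{with all }b_j\ge0.$$

Summing the identities $b_0k_0=1$ and $b_0k_j=\sum_{l=1}^jb_lk_{j-l}$ gives $b_0-\sum_{j\ge1}b_j=1$.

Put $m_\eta=\sum_jk_jc(\cdot-j\eta)$. Then $c=b_0m_\eta-\sum_{j\ge1}b_jm_\eta(\cdot-j\eta)$. The logarithm of $m_\eta(\cdot-j\eta)/m_\eta$ has mean zero, so this ratio has mean at least one by Jensen's inequality. Hence $\langle c/m_\eta\rangle\le1$. For continuous $c$, we have $m_\eta\to m$ uniformly as $\eta\to0$, which gives $\Phi_K(c)\le1$. The general case follows by approximation in $L^1$ over a period.

(c) On any interval $[s,s+1]$ we have $m(x)\ge g(x):=1+\int_s^x(c-1)$. Therefore $c/m\le(1+g')/g\le1+(\log g)'$. Since $g(s+1)\le R$, it follows that $\overline M_R\le1+\log R$.

Conversely, let $0<\eta<1$, and take $c=R$ on $[0,\eta]+(1+\eta)\mathbb Z$ and $c=1$ elsewhere. Then $m(x)=1+(R-1)x$ on $[0,\eta]$, so

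$$\overline M_R\ge\frac{\log(1+(R-1)\eta)}{1+\eta}.$$

Divide by $\log R$, let $R\to\infty$, and then let $\eta\to0$. □

**6.7. Proof of Theorem 4.1.** Write $\delta=\delta_n$ and $\lambda=1/(n\delta)$. Then $\delta=\alpha_*^\rho$, $n\alpha_*\delta^2=1$ and $\lambda/\alpha_*=\delta$. Since $d>\rho/(\beta(2\rho+1))$, we have

$$\frac{d+1}{2+1/\beta+1/\rho}>\frac1{2+1/\rho}.$$

By (3.1), this implies $(\varepsilon_n\ell)^{d+1}=o(\delta)$.

Put $m_-=\min(1,c_{\min}/2)$ and $m_+=\max(1,2c_{\max})$. Let $\chi_i$ be the indicator of the event that, for all $k\in I_n$ with $k\le i$, the estimator $\widetilde\gamma_k$ satisfies the first bound of Lemma 6.1 and $m_k\in[m_-/2,2m_+]$. It is a function of $X_1,\dots,X_{i-1}$.

*Extrapolation.* Suppose that $\chi_i=1$. Put $e_i=\widetilde\gamma_i/\gamma_i-1=O(\varepsilon_n)$ and $f_i(y)=c_i\exp(-e_iy)$. By (2.1),

$$e^yS_i\big(e^{\widetilde\gamma_iy}\big)=f_i(y)+O(\delta),\qquad v\le y\le C\ell .\tag{6.10}$$

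By C2, this range contains $V_i$. Lagrange's remainder formula gives

$$\Big|f_i(V_i)-\sum_{k=0}^dB_k(V_i-v)f_i(v+k)\Big|\le C(\varepsilon_n\ell)^{d+1}=o(\delta).$$

Moreover $\sum_k|B_k(V_i-v)|\le C\ell^d$. Apply (6.10) at the nodes $v+k$ and at $V_i$, where $e^{V_i}=m_i/p$. We obtain

$$a_i:=\frac{\mathbb E_{i-1}\xi_i}{m_i}=\frac{S_i(\widetilde q_i)}p+O(\delta\ell^d),\qquad\frac{S_i(\widetilde q_i)}p=\frac{c_i}{m_i}+o(1).\tag{6.11}$$

Also $|\xi_i|\le C\ell^d/\alpha_*$, and $\xi_i\ne0$ with conditional probability at most $C\alpha_*$. The martingale differences $\zeta_i=\chi_i(\xi_i/m_i-a_i)$ therefore satisfy

$$|\zeta_i|\le C\ell^d/\alpha_*,\qquad\mathbb E_{i-1}\zeta_i^2\le C\ell^{2d}/\alpha_* .\tag{6.12}$$

*Stability.* By (6.1) and (6.12), for each set $J$ of consecutive indices, the inequality

$$\Big|\lambda\sum_{i\in J}\zeta_i\Big|\le\frac{1+\lambda|J|}3\tag{6.13}$$

fails with probability at most $2\exp(-1/(C\delta\ell^{2d}))$. There are at most $n^2$ such sets. So, with probability at least $1-2/n$, all the inequalities (6.13) and the conclusion of Lemma 6.1 hold. We work on this event.

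Suppose that $m$ first leaves $[m_-/2,2m_+]$ at an index $k\le\max I_n+1$, and that $m_k>2m_+$. Let $s-1$ be the last earlier index at which $m\le m_+$. Each increment of $\log m$ up to index $k$ is $O(\delta\ell^d)$, so $\log m_s\le\log m_++o(1)$. For $s\le i<k$ we have $c_i/m_i\le1/2$, and hence $a_i-1\le-1/3$ by (6.11). From (4.1) and (6.13),

$$\log m_k\le\log m_++o(1)-\frac{\lambda(k-s)}3+\frac{1+\lambda(k-s)}3<\log(2m_+),$$

a contradiction. An exit below $m_-/2$ is excluded in the same way, since $a_i-1\ge1/3$ when $m_i<m_-$. Thus $m$ never leaves the interval and every $\chi_i$ equals one. By (6.11), the event $\mathcal G_\Lambda(\widetilde q)$ occurs for a constant $\Lambda$.

*Telescoping.* Sum (4.1) over $J=\{s,\dots,k\}$ and use (6.11). This gives

$$\sum_{i\in J}\Big(\frac{S_i(\widetilde q_i)}p-1\Big)=n\delta\log\frac{m_{k+1}}{m_s}-\sum_{i\in J}\zeta_i+O(n\delta\ell^d).$$

The first term on the right is $O(n\delta)$. By Doob's inequality and (6.12),

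$$\mathbb E\max_J\Big(\sum_{i\in J}\zeta_i\Big)^2\le Cn\ell^{2d}/\alpha_*=C(n\delta\ell^d)^2.$$

Markov's inequality and $|I_n|\asymp n$ complete the proof. □

**6.8. Proof of Theorem 4.2.** For $j=1$, we use a tail perturbation of the type introduced by Hall and Welsh (1984). For $j\ge2$, we combine it with the method of two priors (Tsybakov (2009), Section 2.7.4).

*The models.* Fix $c_0\in(c_{\min},c_{\max})$ and $\gamma\in(\gamma_{\min},\gamma_{\max})$, and use the variable $y=y(x)=\gamma^{-1}\log x-\log c_0$. Let $\epsilon=\eta\delta_n^{1/j}$, where $\eta$ is a small constant, and put

$$D(y)=2^{1-j}\big(1-e^{-\epsilon(y-v)}\big)^j .$$

For $l=0,\dots,j$ and $x\ge x_1$, define

$$S^{(l)}(x)=e^{-y}\Big\{e^{-l\epsilon(y-v)}+1_{\{l\text{ odd}\}}1_{\{y<v\}}D(y)\Big\},$$

and spread the remaining mass uniformly on $(0,x_1)$. Since $\epsilon v\to0$, we have, for all $x\ge x_1$,

$$|D(y)|+|D'(y)|\le C\epsilon^j(1+|y-v|)^j,\tag{6.14}$$

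with $C$ independent of $\eta$ for large $n$. This bound is $o(1)$ on $\{y<v\}$, and $D(v)=0$. So $S^{(l)}$ is a continuous, decreasing survival function.

Its tail index is $\gamma/(1+l\epsilon)$, and its tail constant is $c_0^{1+l\epsilon}e^{l\epsilon v}\to c_0$. Its remainder in (2.1) vanishes for $y\ge v$. For $y<v$, the remainder is bounded in absolute value by

$$C\eta^j\delta_ne^{\rho(v-y)}=C\eta^je^{-\rho y}\le Ax^{-\rho(1+l\epsilon)/\gamma},$$

provided that $\eta$ is small.

For $k\in\{0,1\}$, define $\Pi_k$ as follows. The labels $l_1,\dots,l_n$ are independent, and each takes the value $l\equiv k\pmod 2$ with probability $2^{1-j}\binom jl$. Given the labels, the $X_i$ are independent with survival functions $S^{(l_i)}$.

If $j=1$, all labels equal $k$. If $j\ge2$, then $j\le d-1$ gives $\epsilon\le\eta n^{-\beta}$. Any two tail indices then differ by at most $\gamma j\eta n^{-\beta}\le Ln^{-\beta}$. In both cases, every realization of the labels defines a model in $\mathcal H$.

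*Distance between the mixtures.* Under $\Pi_k$, the observations are independent with a common survival function $\bar S_k$. The binomial formula gives

$$\bar S_0-\bar S_1=e^{-y}D(y)1_{\{y\ge v\}}.\tag{6.15}$$

In the variable $y$, the component $l=0$ contributes $2^{1-j}e^{-y}$ to the density under $\Pi_0$. By (6.14), the $\chi^2$ divergence for one observation is therefore at most

$$C\int_v^\infty e^{-y}(D-D')^2\,dy\le C\epsilon^{2j}\alpha_*=C\eta^{2j}/n .$$

Fix $\eta$ so small that the two laws of $(X_1,\dots,X_n)$ are within total variation distance $1/4$.

*Separation.* Uniformly for $v\le y\le C\ell$, we have $S^{(l)}=e^{-y}(1+o(1))$. By monotonicity, on $\mathcal G_\Lambda(q)$ every $y(q_i)$, $i\in I_n$, lies within $\log(2\Lambda)$ of $\log(1/p)$. Projecting $y(q_i)$ onto this interval preserves the real time property, and can only enlarge the event in the theorem. We may thus assume that $y(q_i)$ always lies there.

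Define the statistics

$$U_k=\frac1{p\,|I_n|}\sum_{i\in I_n}\bar S_k(q_i),\qquad k=0,1.$$

By C2, $y(q_i)-v$ is positive and of exact order $\ell$. Hence (6.15) gives $U_0-U_1\ge4b\,\delta_n\ell^j$ for a constant $b>0$. The events $E_k=\{|U_k-1|<2b\,\delta_n\ell^j\}$ are therefore disjoint. As they depend only on the observations,

$$\Pi_0(E_0)+\Pi_1(E_1)\le5/4 .$$

Under $\Pi_k$, the label $l_i$ is independent of the earlier labels and observations, which determine $q_i$. So $\mathcal A_n(q)-U_k$ is an average of bounded martingale differences. It is $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\delta_n)$, uniformly in $q$.

The event in the theorem thus has $\Pi_k$-probability at most $\Pi_k(E_k)+o(1)$. For one value of $k$, this is at most $5/8+o(1)<2/3$. Some realization of the labels then gives the required model. □
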